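\documentclass[journal,onecolumn,10pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Bern}{\mathrm{Bern}}

\begin{document}

\title{A Sign-Change Proof of the Rate Formulas for Lossy Compression with Classification Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang, Wu, Ma, and Zhang gave closed forms for the \emph{rate-distortion-classification (RDC)} and \emph{rate-perception-classification (RPC)} functions of binary and Gaussian sources. Their converses rely on Mrs.~Gerber's Lemma and on the optimality of Gaussian reconstructions, which rests on the entropy power inequality. This paper gives a short proof that assumes none of these results. For both sources, the converse reduces to a sequence of real numbers that changes sign at most once. The sequence consists of moment differences in the binary case and of chain-rule terms in the Gaussian case. No differentiation, smoothing, or transport map is needed. The proof gives both RDC formulas and the Gaussian RPC formula in full. It also shows that the binary RPC formula is false as originally stated, and establishes it on exactly the set of parameters where it is true.
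\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{ compressed} signal often has more than one use. It may have to stay close to the source, look like a typical source sample, and reveal a hidden label. Rate-distortion theory \cite{CT} treats the first requirement, the rate-distortion-perception function \cite{BM} adds the second, and the information bottleneck \cite{IB} treats the third. Wang, Wu, Ma, and Zhang \cite{WWMZ} combined them. Their main result, \cite[Theorems 1--4]{WWMZ}, is a set of closed forms for the RDC and RPC functions of binary and scalar Gaussian sources. Later work studies representations for such problems \cite{NNNB,NNB} and classification by a fixed test \cite{LAUY}.

The difficult step is to bound the rate from below under the classification constraint. For binary sources, \cite{WWMZ} cites Mrs.~Gerber's Lemma (MGL) of Wyner and Ziv \cite{WZ}. Its proof was simplified by Cheng \cite{Cheng} and by Rioul and B\'eguinot \cite{RB}; see also \cite[Section II]{RR}. These proofs differentiate a function built from the inverse binary entropy to show that it is convex. The lemma then follows from Jensen's inequality.

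For Gaussian sources, \cite{WWMZ} and \cite{NNNB} restrict the search to jointly Gaussian reconstructions by appeal to earlier work. The justification goes through the Gaussian information bottleneck \cite{CGTW} and the entropy power inequality (EPI); see \cite{GP}. The simplest proof of the EPI that we know is Rioul's \cite{Rioul}. It smooths the densities, represents each variable as a nonlinear image of a Gaussian one, rotates, and estimates a Jacobian. The result must then be rescaled and put in conditional form.

\begin{table}[t]
\centering
\caption{Ingredients of a complete converse under the classification constraint.}\label{Tab}
\renewcommand\arraystretch{1.2}
\begin{tabular}{|l|p{0.42\textwidth}|p{0.34\textwidth}|}
\hline
Source & \cite{WWMZ}, completed by \cite{RB} or \cite{Rioul} & This paper (Lemma \ref{LemSign} in both rows)\\
\hline
Binary & Convexity criterion for a composition with inverse entropy; its verification by derivatives; Jensen's inequality & Series of the logarithm; $L^p$ norms increase with $p$\\
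\hline
Gaussian & Continuity of entropy under smoothing; transport maps; rotation; nonlinear change of variables; Jensen's inequality; passage to conditional form & Rotation; conditioning reduces entropy\\
\hline
\end{tabular}
\end{table}

\subsection{Motivations}
The binary and Gaussian RDC formulas have the same shape, yet their known proofs lead to two different analytic arguments. The underlying inequalities cannot be bypassed, since the formulas with the distortion constraint removed restate them for the reconstruction. A real simplification must therefore prove these inequalities more simply, and preferably for a common reason.

\subsection{Contributions}
\begin{itemize}
\item We prove the two required inequalities, directly in conditional form, from one observation about sign changes. Table \ref{Tab} compares the ingredients with those of the earlier route.
\item We deduce both RDC formulas from one converse and one test channel. Rescaling the output of that channel gives the Gaussian RPC formula.
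\item We correct \cite[Theorem 3]{WWMZ}. With a biased binary source and a noisy label, the perception constraint can raise the rate, and we determine exactly when it does.
\end{itemize}

Section \ref{SecForm} puts the two sources in a common form, and Section \ref{SecResults} states the theorems. Section \ref{SecSign} proves the key inequality. Sections \ref{SecDisc} and \ref{SecConc} discuss the origin of the ideas and conclude. The appendices deduce the theorems.

\textbf{Notations:} Logarithms are natural. The binary entropy function is $H_2$, and $H_2^{-1}$ takes values in $[0,\frac12]$. We write $H(\cdot)$ for both Shannon and differential entropy. For a nondegenerate Gaussian vector $Y$ and any random variable $U$, we have $H(Y|U)=H(Y)-I(Y;U)$, which may be $-\infty$. Sums and differences of bits are taken modulo $2$. Finally, $Y^\ell=(Y_1,\dots,Y_\ell)$ and $\bar Y_\ell=(Y_1+\dots+Y_\ell)/\ell$.

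\section{Problem Formulation}\label{SecForm}
A source $X$ has a label $S$. A channel $p_{\hat X|X}$ produces the reconstruction, so that $S-X-\hat X$ is a Markov chain. For $D,P\ge0$, define
\begin{align*}
R(D,C)&=\inf\{I(X;\hat X):\ \E[\Delta(X,\hat X)]\le D,\ H(S|\hat X)\le C\},\\
R(P,C)&=\inf\{I(X;\hat X):\ d(p_X,p_{\hat X})\le P,\ H(S|\hat X)\le C\}.
\end{align*}

\emph{1) Binary source:} Here $X\sim\Bern(b)$ and $S=X+N$, where $N\sim\Bern(n)$ is independent of $X$, $b\le\frac12$, and $n<\frac12$. The reconstruction is a bit, $\Delta$ is the Hamming distance, and $d$ is the total variation distance $|\Pr(\hat X=1)-b|$. In the notation of \cite{WWMZ}, $n=p_1$ and $b=(a-p_1)/(1-2p_1)$, where $S\sim\Bern(a)$.

\emph{2) Gaussian source:} Here $(X,S)$ is jointly Gaussian with $\operatorname{Var}X=\sigma^2>0$ and correlation coefficient $\rho\ne0$. The reconstruction is any real random variable, $\Delta$ is the squared error, and $d$ is the Kullback--Leibler divergence. Translating $X$ and $\hat X$ together changes nothing. An invertible affine map of $S$ also changes nothing if $C-H(S)$ is kept fixed. We may therefore assume
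\[
X\sim\mathcal N(0,b),\qquad S=X+N,\qquad N\sim\mathcal N(0,n),\qquad b=\sigma^2,\qquad n=\sigma^2(1-\rho^2)/\rho^2,
\]
with $N$ independent of $X$. The excluded cases, $n=\frac12$ for bits and $\rho=0$ here, are those in which the formulas of \cite{WWMZ} are undefined.

\emph{3) Common form:} A \emph{noise of level $t$} is a $\Bern(t)$ variable with $0\le t\le\frac12$ in the binary model, and a $\mathcal N(0,t)$ variable with $t\ge0$ in the Gaussian model. Let $\eta(t)$ be its entropy. Independent noises of levels $t$ and $n$ add up to a noise whose level we call $t*n$. Thus
\begin{align*}
\text{binary:}\qquad&\eta(t)=H_2(t),&& t*n=n+(1-2n)t;\\
\text{Gaussian:}\qquad&\eta(t)=\tfrac12\log(2\pi e t),&& t*n=n+t.
\end{align*}
Both $\eta(t)$ and $t*n$ are continuous and strictly increasing in $t$. In both models, $H(X)=\eta(b)$ and $H(S)=\eta(b*n)$.

Data processing gives $H(S|\hat X)\ge H(S|X)=\eta(n)$. The choice $\hat X=X$ attains this value with zero distortion and zero divergence. Hence both problems are feasible exactly when $C\ge\eta(n)$. For such $C$, define the level $c$ by
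\begin{equation}\label{EqC}
\eta(c*n)=C.
\end{equation}
In the binary model we first replace $C$ by $\min\{C,\log2\}$, which does not change the constraint. Note that $c\ge b$ if and only if $C\ge H(S)$. Solving \eqref{EqC} gives
\begin{equation}\label{EqCexp}
c=\frac{H_2^{-1}(C)-n}{1-2n}\quad\text{(binary)},\qquad
c=\sigma^2\Big(1-\frac{1-e^{2C-2H(S)}}{\rho^2}\Big)\quad\text{(Gaussian)}.
\end{equation}

\section{Closed Forms of the RDC and RPC Functions}\label{SecResults}
The theorems are numbered as in \cite{WWMZ}, and $c$ is always given by \eqref{EqCexp}.

\subsection{Rate-distortion-classification Function}

\subsubsection{Binary source}
The rate is set by the smallest of three levels.
\begin{theorem}\label{ThBinRDC}
The binary RDC problem is feasible if and only if $C\ge H_2(n)$. In that case
\[
R(D,C)=H_2(b)-H_2(\min\{D,c,b\}).
\]
\end{theorem}

\subsubsection{Gaussian source}
The same holds with variances as levels.
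\begin{theorem}\label{ThGauRDC}
The Gaussian RDC problem is feasible if and only if $C\ge H(S)+\frac12\log(1-\rho^2)$. In that case
\[
R(D,C)=\frac12\log\frac{\sigma^2}{\min\{D,c,\sigma^2\}},
\]
which is $+\infty$ when the minimum is zero.
\end{theorem}

\begin{IEEEproof}[Proof of Theorems \ref{ThBinRDC} and \ref{ThGauRDC}]
Write $H(X|\hat X)=\eta(s)$. Each constraint gives an upper bound on $s$, and Shannon's backward test channel attains the smallest bound. The details are in Appendix \ref{AppRDC}.
\end{IEEEproof}

The three values of the minimum give the three cases listed in \cite{WWMZ}. The Gaussian cases printed there overlap when $C>H(S)$ and $D>\sigma^2$, and the value $0$ is the one that applies.

\subsection{Rate-perception-classification Function}

\subsubsection{Binary source}
It is asserted in \cite[Theorem 3]{WWMZ} that \eqref{EqBinRPC} below is an equality for every $P$. The correct statement is as follows.
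\begin{theorem}\label{ThBinRPC}
The binary RPC problem is feasible if and only if $C\ge H_2(n)$. In that case
\begin{equation}\label{EqBinRPC}
R(P,C)\ge H_2(b)-H_2(\min\{c,b\}).
\end{equation}
If $c\ge b$ or $n=0$, equality holds for every $P$. Otherwise, equality holds if and only if
\[
P\ge P_0\triangleq\frac{c(1-2b)}{1-2c}.
\]
\end{theorem}
\begin{IEEEproof}
When $c<b$ and $n>0$, the equality case of Lemma \ref{LemKey} fixes the law of $\hat X$ up to relabeling. See Appendix \ref{AppBin}.
\end{IEEEproof}

For a uniform source $P_0=0$, so the original statement holds. For a biased source it can fail.

\begin{example}
Let $b=n=\frac14$ and $C=H_2(\frac5{16})$. Then $c=\frac18$ and $P_0=\frac1{12}$. For every $P<\frac1{12}$, the rate is strictly larger than the value $H_2(\frac14)-H_2(\frac18)$ given in \cite{WWMZ}. A larger reconstruction alphabet cannot repair the statement, because $P=0$ forces $\hat X$ to be a bit.
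\end{example}

The error is in the last step of \cite[Appendix C]{WWMZ}. That step infers $H(X|\hat X)=H_2(c)$ from $H(S|\hat X)=C$, whereas MGL gives only an inequality.

\subsubsection{Gaussian source}
Here the perception constraint has no cost, as stated in \cite{WWMZ}.
\begin{theorem}\label{ThGauRPC}
The Gaussian RPC problem is feasible if and only if $C\ge H(S)+\frac12\log(1-\rho^2)$. In that case, for every $P\ge0$,
\[
R(P,C)=\frac12\log\frac{\sigma^2}{\min\{c,\sigma^2\}}.
\]
\end{theorem}
\begin{IEEEproof}
We rescale the optimal reconstruction of Theorem \ref{ThGauRDC}. See Appendix \ref{AppGau}.
\end{IEEEproof}

\section{The Role of a Single Sign Change}\label{SecSign}
This section contains the whole difficulty of the theorems. We write the entropy surplus $H(X|U)-\eta(t)$ of the source as a sum whose positive terms come first. The corresponding surplus of the label turns out to be the same sum with nonincreasing weights.

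\subsection{Weighted Sums}
\begin{lemma}\label{LemSign}
Let $(\delta_j)$ be a finite or absolutely summable sequence in which no positive term comes after a negative one, and suppose $\sum_j\delta_j\ge0$. If $w_1\ge w_2\ge\dots\ge0$, then $\sum_jw_j\delta_j\ge0$. If the weights are positive and strictly decreasing, equality forces every $\delta_j$ to vanish.
\end{lemma}
\begin{IEEEproof}
Both claims are clear if no term is negative. Otherwise let $\delta_J$ be the first negative term. Every summand on the right of
\[
\sum_jw_j\delta_j=w_J\Big(\sum_j\delta_j\Big)+\sum_j(w_j-w_J)\delta_j
\]
is nonnegative. Some $\delta_j$ with $j<J$ must be positive, so the total is positive when the weights strictly decrease.
\end{IEEEproof}

\subsection{Comparison of Source and Label Entropies}
\begin{lemma}\label{LemKey}
In either model, let $U$ be any random variable such that $S-X-U$ is a Markov chain. For every level $t$,
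\[
H(X|U)\ge\eta(t)\quad\Longrightarrow\quad H(S|U)\ge\eta(t*n).
\]
In the binary model with $n>0$, if the hypothesis holds and the conclusion is an equality, then $V\triangleq1-2\Pr(X=1|U)$ satisfies $|V|=1-2t$ almost surely.
\end{lemma}
\begin{IEEEproof}
By the Markov condition, $N$ is independent of $(X,U)$.

\underline{Binary source:} The series of $\log(1\pm x)$ give
\[
H_2\Big(\frac{1-x}2\Big)=\log2-\sum_{j\ge1}\frac{x^{2j}}{2j(2j-1)},
\]
with uniform convergence on $[-1,1]$. Adding $N$ multiplies the bias $x$ of a bit by $1-2n$. Therefore
\[
H(X|U)-\eta(t)=\sum_{j\ge1}\delta_j,\qquad
H(S|U)-\eta(t*n)=\sum_{j\ge1}(1-2n)^{2j}\delta_j,
\]
where
\[
\delta_j=\frac{(1-2t)^{2j}-\E[V^{2j}]}{2j(2j-1)}.
\]
Now $\delta_j<0$ exactly when the norm $(\E[V^{2j}])^{1/(2j)}$ exceeds $1-2t$. This norm is nondecreasing in $j$, so Lemma \ref{LemSign} gives the conclusion. If $n>0$, equality forces $\delta_1=\delta_2=0$. Then $V^2$ has mean $(1-2t)^2$ and variance zero.

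\underline{Gaussian source:} The case $n=0$ is trivial, and the case $t=0$ is data processing. Let $t,n>0$. Lowering $t$ preserves the hypothesis, and $\eta$ is continuous. It thus suffices to treat $t/(t+n)=k/m$ with integers $0<k<m$.

Put $v=mt=k(t+n)$. Let $Z_1,\dots,Z_m$ be i.i.d.\ $\mathcal N(0,v)$ and independent of $(X,U)$. Form $m$ noisy copies of $X$ whose average is exactly $X$, and compare their chain-rule terms with $\eta(v)$:
\[
Y_j=X+Z_j-\bar Z_m,\qquad \delta_j=H(Y_j|Y^{j-1},U)-\eta(v),\qquad 1\le j\le m.
\]
These numbers are finite, because $Y^m$ is a nondegenerate Gaussian vector and $I(Y^m;U)=I(X;U)<\infty$ by the hypothesis. Permuting the $Y_j$ preserves the law of $(Y^m,U)$, so
\[
H(Y_{j+1}|Y^j,U)\le H(Y_{j+1}|Y^{j-1},U)=H(Y_j|Y^{j-1},U).
\]
Hence $\delta_1\ge\dots\ge\delta_m$.

For $\ell\le m$, apply to $Y^\ell$ an orthogonal matrix with first row $(1,\dots,1)/\sqrt\ell$. The first coordinate becomes $\sqrt\ell\,\bar Y_\ell$. The other rows sum to zero, so they cancel the common term $X-\bar Z_m$ and produce $\ell-1$ i.i.d.\ $\mathcal N(0,v)$ combinations of $Z_1,\dots,Z_\ell$. These are uncorrelated with $\bar Z_\ell$ and $\bar Z_m$, and are therefore independent of $(\bar Y_\ell,U)$. By the chain rule,
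\begin{equation}\label{EqPartial}
\sum_{j\le\ell}\delta_j=H(Y^\ell|U)-\ell\,\eta(v)=H(\sqrt\ell\,\bar Y_\ell|U)-\eta(v)=H(\bar Y_\ell|U)-\eta(v/\ell).
\end{equation}
We have $\bar Y_m=X$. Also $\bar Y_k-X=\bar Z_k-\bar Z_m$ has variance $v/k-v/m=n$, so $(\bar Y_k,U)$ has the law of $(S,U)$. Thus \eqref{EqPartial} at $\ell=m$ and $\ell=k$ reads
\[
H(X|U)-\eta(t)=\sum_{j\le m}\delta_j,\qquad H(S|U)-\eta(t+n)=\sum_{j\le k}\delta_j.
\]
Apply Lemma \ref{LemSign} with $w_j=1$ for $j\le k$ and $w_j=0$ for $j>k$.
\end{IEEEproof}

\begin{remark}
The choice $v=mt$ comes from the extremal case. If $X$ given $U$ is Gaussian with variance $t$, this choice makes the $Y_j$ conditionally independent with variance $v$, and every $\delta_j$ vanishes.
\end{remark}

\section{Discussions}\label{SecDisc}

\subsubsection{Relation to earlier arguments}
The statement of Lemma \ref{LemKey} is classical. Its binary part is MGL \cite{WZ}. Its Gaussian part is a conditional form of the Shannon--Stam EPI \cite{Stam} with one Gaussian summand. The EPI for two arbitrary summands, which \cite{Rioul} proves, is neither needed nor proved here.

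The individual devices also have precedents. Lemma \ref{LemSign} is the standard single-crossing argument; see, e.g., \cite{KN}. Expansions of binary entropy in moments are used for related bounds by Boczkowski \cite{Bocz} and by Ordentlich and Shayevitz \cite{OS}. Monotonicity of the chain-rule terms of an exchangeable vector is the mechanism of Han's inequality \cite{Han}. The closest precedent for the Gaussian step is the comparison of $k$ out of $m$ symmetric summands, which Kamath and Nair \cite{KaNa} used to find the strong data processing constant of i.i.d.\ sums; see also Lau, Nair, and Ng \cite{LNN}. The distortion bound and the backward channel are Shannon's \cite[Chapter 10]{CT}, and the optimal reconstructions in Theorems \ref{ThBinRDC}, \ref{ThGauRDC}, and \ref{ThGauRPC} are those of \cite{WWMZ}. What this paper adds is the direct reduction of both converses to Lemma \ref{LemSign}, together with the corrected Theorem \ref{ThBinRPC}. We are not aware of an earlier account of either.

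\subsubsection{Extension to several labels}
Suppose that each pair $(X,S_i)$, $1\le i\le K$, follows the model of Section \ref{SecForm} and has its own feasible constraint, with level $c_i$. The converse treats each label separately, and the test channel depends only on the smallest level. Theorems \ref{ThBinRDC}, \ref{ThGauRDC}, and \ref{ThGauRPC} therefore hold with $c=\min_ic_i$, however the labels depend on one another.

\subsubsection{The remaining binary range}
When $c<b$, $n>0$, and $P<P_0$, Theorem \ref{ThBinRPC} shows that the formula of \cite{WWMZ} is strictly too small. We do not give a closed form for the true value in this range.

\section{Conclusions}\label{SecConc}
For both sources, the classification constraint bounds the entropy $H(X|\hat X)$ exactly as a distortion constraint of level $c$ would. The reason is that nonincreasing weights preserve the nonnegativity of a sum whose positive terms come first. This yields the two RDC formulas and the Gaussian RPC formula. Its equality case determines where the binary RPC formula holds.

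\appendices

\section{Proof of Theorems \ref{ThBinRDC} and \ref{ThGauRDC}}\label{AppRDC}
Feasibility was settled for all four theorems in Section \ref{SecForm}. Let $t=\min\{D,c,b\}$. In both models we must show that $R(D,C)=\eta(b)-\eta(t)$.

\underline{Converse:} For a feasible $\hat X$, define $s\in[0,b]$ by $H(X|\hat X)=\eta(s)$. Lemma \ref{LemKey} gives $\eta(s*n)\le H(S|\hat X)\le\eta(c*n)$, so $s\le c$. Also $s\le D$. Indeed, if $D<s$, then
\[
\eta(s)=H(X-\hat X|\hat X)\le H(X-\hat X)\le\eta(D)<\eta(s).
\]
Here $H(X-\hat X)\le\eta(D)$ holds because $H_2$ increases on $[0,\frac12]$ in the binary model, and because a Gaussian maximizes entropy under a second-moment bound in the Gaussian model. Thus $s\le t$, and $I(X;\hat X)=\eta(b)-\eta(s)\ge\eta(b)-\eta(t)$.

The bounds $s\le b$ and $s\le c$ did not use the distortion constraint, so we also obtain
\begin{equation}\label{EqRPClower}
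R(P,C)\ge\eta(b)-\eta(\min\{c,b\}).
\end{equation}

\underline{Achievability:} Choose a level $r$ with $r*t=b$. If $t=b$, take $r=0$. Otherwise $r=(b-t)/(1-2t)$ in the binary model and $r=b-t$ in the Gaussian model. Let $\hat X$, $W$, $N$ be independent noises of levels $r$, $t$, $n$, and set
\begin{equation}\label{EqTest}
X=\hat X+W,\qquad S=X+N.
\end{equation}
Then $(X,S)$ has the prescribed law and $S-X-\hat X$ is a Markov chain. Moreover,
\[
\E[\Delta(X,\hat X)]=t\le D,\qquad H(S|\hat X)=\eta(t*n)\le C,\qquad I(X;\hat X)=\eta(b)-\eta(t).
\]

\section{Proof of Theorem \ref{ThBinRPC}}\label{AppBin}
\underline{Converse:} Inequality \eqref{EqBinRPC} is \eqref{EqRPClower}.

\underline{Achievability:} If $c\ge b$, then $C\ge H(S)$, and an independent copy of $X$ is feasible with rate zero. From now on let $c<b$, and put $r=(b-c)/(1-2c)$. Then $0<r\le b$ and $b-r=P_0$.

If $P\ge P_0$, use \eqref{EqTest} with $t=c$. Its output is $\Bern(r)$, at distance $P_0$ from the source law.

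If $n=0$, let $\hat X$ equal $X$ with probability $\lambda$ and an independent copy of $X$ otherwise. Then $p_{\hat X}=p_X$. As $\lambda$ runs from $0$ to $1$, the entropy $H(S|\hat X)=H(X|\hat X)$ moves continuously from $H_2(b)$ to $0$. For some $\lambda$ it equals $H_2(c)=C$, and the bound is attained.

\underline{Necessity of $P\ge P_0$:} Let $c<b$ and $n>0$, and suppose that \eqref{EqBinRPC} is an equality. The feasible binary channels form a compact set on which mutual information is continuous, so some $\hat X$ attains the infimum. It satisfies $H(X|\hat X)=\eta(c)$ and $H(S|\hat X)\le\eta(c*n)$. Lemma \ref{LemKey} with $U=\hat X$ gives $V=\pm(1-2c)$ almost surely. Since $\E[V]=1-2b$, the negative value has probability $r\in(0,\frac12]$. As $V$ is a function of the bit $\hat X$, it follows that $\Pr(\hat X=1)\in\{r,1-r\}$. Using $b\le\frac12$, we conclude that
\[
P\ge\min\{b-r,\ 1-r-b\}=b-r=P_0.
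\]

\section{Proof of Theorem \ref{ThGauRPC}}\label{AppGau}
\underline{Converse:} This is \eqref{EqRPClower}.

\underline{Achievability:} If $c\ge\sigma^2$, take an independent copy of $X$. Otherwise take $\hat X\sim\mathcal N(0,\sigma^2-c)$ from \eqref{EqTest} with $t=c$, and multiply it by $\sigma/\sqrt{\sigma^2-c}$. This invertible map changes neither $I(X;\hat X)$ nor $H(S|\hat X)$. The new reconstruction has the law of $X$, so its divergence is zero.

\end{document}
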